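# INDEXING WITHOUT INDEXABILITY: A TIGHT 1/e BOUND FOR FIXED INDEX RULES IN LARGE MIXING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index rule for a restless multi-armed bandit (RMAB) scores the states of each arm once, without knowing the budget or the other arms. Whittle actor-critic (WAC) was recently proposed as a way to obtain such rules for non-indexable arms, but bounding their loss was left open. We determine the best worst-case bound that any such rule can have. We consider finite arms with costs in $[0,1]$ that mix under every stationary policy, at most $C$ activations per step, and either average cost or a discount factor close to one. As the number of arms grows, the smallest worst-case loss per arm is exactly $1/2$ for deterministic rules and exactly $1/e$ when each arm may draw its index vector at random. An explicit *fee index* attains both values for heterogeneous arms, without a global attractor assumption. In contrast, the global minimizer of the WAC objective can lose almost the whole cost range on a five-state arm.

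## 1 INTRODUCTION

The Whittle index (Whittle, 1988) is computed from one arm alone. It therefore survives changes in the budget and in the other arms, and it is asymptotically optimal under a global attractor assumption (Weber & Weiss, 1990). However, it exists only for indexable arms. For general arms, asymptotically optimal policies are obtained from a relaxation of the whole system (Verloop, 2016; Hong et al., 2024; Zhang et al., 2025), which must be solved again when the system changes.

Anonymous (2026) proposes to keep the form of the Whittle policy even when indexability fails. Their WAC method, whose objective is closely related to that of Nakhleh & Hou (2022), minimizes the cost of threshold policies integrated over the activation price. They prove that, under a global attractor assumption, a single-arm gap of $\epsilon$ at the equilibrium price gives a loss of at most $\epsilon$ per arm. They also note that they cannot control $\epsilon$ by optimizing their objective.

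This raises the following question: *how small a loss can any index rule guarantee when indexability is dropped?* Existing negative examples concern the Whittle index itself (Ghosh et al., 2022; Chen et al., 2024) and leave room for a better rule. We know of no earlier tight bound over all rules.

We answer the question for mixing arms with costs in $[0,1]$, an inequality budget, and indices that stay fixed over time. For many arms, under average cost or discounting close to one, the worst-case losses are as follows.

| Rule | Worst-case loss per arm |
|---|---|
| Best randomized index rule | $1/e$ |
| Best deterministic index rule | $1/2$ |
| Global minimizer of the WAC objective | $1$ |

The constants $1/e$ and $1/2$ are also tight for the single-arm gap $\epsilon$. That gap has a finer description under average cost. If the nonnegative prices split into $K$ intervals, each with its own exactly optimal index, the worst-case gap of the best random index is $(1-1/K)^K$. This is zero in Whittle's case $K=1$ and increases to $1/e$.

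Our approach draws on three earlier ideas. The constants $1/e$ and $1/2$, with the corresponding optimal distributions, come from minimax-regret pricing (Bergemann & Schlag, 2008). Committing each arm at random to one policy is in the spirit of local hedging for rested problems (Scully & Doval, 2024; Chawla et al., 2024). Avoiding a global attractor by serving arms in a fixed order is the idea of the ID policy (Hong et al., 2024; Zhang et al., 2025).

Our contribution is to show that the pricing game exactly describes the worst case of index design. The main obstacle is the lower bound. In a coupled RMAB, congestion carries information about the budget, and a rule might exploit it. We construct an arm on which this information cannot improve the constant.

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries on RMABs

An arm has a finite state space $\mathcal S$, passive and active kernels $P_0,P_1$, and costs $c(s,a)\in[0,1]$. We identify a stationary policy with its active set $\pi\subseteq\mathcal S$ and write $P_\pi$ for its kernel. All arms in this paper satisfy the following assumption.

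**Assumption 2.1 ($\tau$-mixing).** There is $\tau\ge1$ such that $\sum_{t\ge0}d_\pi(t)\le\tau$ for every $\pi$, where
$$d_\pi(t):=\max_{s,s'}\|P_\pi^t(s,\cdot)-P_\pi^t(s',\cdot)\|_{\rm TV}.$$

Such a $\tau$ exists whenever every $P_\pi$ is unichain and aperiodic.

For $\gamma<1$, we evaluate a sequence $(x_t)$ by $(1-\gamma)\sum_t\gamma^tx_t$. We write $\gamma=1$ for the average criterion $\limsup_T T^{-1}\sum_{t<T}x_t$.

An RMAB consists of $N$ arms that move independently given their actions. At most $C\in\{0,\dots,N\}$ arms may be active at each time. Let $J$ denote the evaluation of the expected cost per arm. Let $J^{\rm opt}$ be its infimum over all feasible history-dependent policies.

For one arm with initial distribution $\mu$, let $j^\pi$ and $\alpha^\pi$ be the evaluations of its expected cost and action under $\pi$. The *benefit* of $\pi$ is $b^\pi:=j^\emptyset-j^\pi$. Its *net benefit* at price $\lambda$ is $b^\pi-\lambda\alpha^\pi$. The optimal net benefit
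$$G(\lambda):=\max_\pi\,(b^\pi-\lambda\alpha^\pi)$$
is nonnegative and nonincreasing, and $G(0)\le1$.

### 2.2 Formulation of the index design problem

**Definition 2.2 (Index rule).** An *index rule* maps each arm to a distribution over index vectors $\phi\in\mathbb R^{\mathcal S}$. It is *deterministic* if these distributions are point masses. Each arm draws its vector once, independently of the others. At each time, the *index policy* activates the $C$ arms with the largest positive current indices, or all arms with positive indices if there are fewer. Ties are broken by arm label. The *loss* is $\mathbb E[J]-J^{\rm opt}$, with the expectation over the draws.

Always activating exactly $C$ arms is the special case in which all indices are positive.

At price $\lambda$, a vector $\phi$ induces the threshold policy $\pi^\phi_\lambda:=\{s:\phi(s)>\lambda\}$. Its *single-arm gap* is
$$\epsilon(\phi,\lambda):=G(\lambda)-\big(b^{\pi^\phi_\lambda}-\lambda\alpha^{\pi^\phi_\lambda}\big).$$
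Up to an increasing affine transformation, the WAC objective is
$$g(\phi)=\int_{-M}^{M}\epsilon(\phi,\lambda)\,d\lambda, \tag{1}$$
with $\gamma<1$, uniform $\mu$, and $M$ large. Since the budget is an inequality, the prices that can arise as its multiplier are $\lambda\ge0$.

## 3 THE FEE INDEX

We charge the arm a fictitious fee and ask for its best remaining benefit per activation.

**Definition 3.1 (Fee index).** If $G(0)=0$, set $\theta=0$ and $\pi=\emptyset$. Otherwise, take a fee $z>0$. If $G(0)\le z$, again set $\theta=0$ and $\pi=\emptyset$. If $G(0)>z$, set
$$\theta:=\max_{\pi':\,\alpha^{\pi'}>0}\frac{b^{\pi'}-z}{\alpha^{\pi'}}$$
and let $\pi$ be a maximizer. The *fee index* is $\phi=\theta\,\mathbf 1_\pi$.

The *half-fee rule* uses $z=G(0)/2$. The *random-fee rule* uses $z=G(0)e^{-U}$, with $U$ uniform on $[0,1]$.

Thus an arm requests activation according to one policy, always with the same priority.

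**Lemma 3.2.** *For $\lambda\ge0$, we have $\theta>\lambda$ if and only if $G(\lambda)>z$. If $\theta>0$ and $\lambda\le\theta$, then $b^\pi-\lambda\alpha^\pi\ge z$. Consequently,*
$$\epsilon(\phi,\lambda)\le G(\lambda)-z\,\mathbf 1\{\theta>\lambda\}. \tag{2}$$
*The right side is at most $G(0)/2$ for the half fee. Its expectation is at most $G(0)/e$ for the random fee.*

*Proof.* The case $G(0)=0$ is immediate. A policy with $\alpha^{\pi'}=0$ has $b^{\pi'}=0$. Hence $G(\lambda)>z$ holds exactly when some policy with $\alpha^{\pi'}>0$ has $(b^{\pi'}-z)/\alpha^{\pi'}>\lambda$. The second claim follows from $b^\pi-\theta\alpha^\pi=z$, and (2) follows.

For the half fee, consider the cases $G(\lambda)\le z$ and $G(\lambda)>z$. The random fee has density $1/z$ on $[G(0)/e,G(0)]$. Therefore $\mathbb E[z\mathbf 1\{z<G(\lambda)\}]=(G(\lambda)-G(0)/e)^+$. □

The right side of (2) is the regret of a seller who posts price $z$ to a buyer with value $G(\lambda)$. The two fees are the optimal deterministic and random prices in the problem of Bergemann & Schlag (2008).

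## 4 THEORETICAL GUARANTEES AND THEIR LIMITS

We begin with one arm. Call it *$K$-piece indexable* if there are $0=\ell_0<\dots<\ell_K=\infty$ and vectors $\phi^1,\dots,\phi^K$ such that $\epsilon(\phi^i,\lambda)=0$ on $[\ell_{i-1},\ell_i)$. An indexable arm has $K=1$. Every arm has some finite $K$, because $G$ is piecewise linear.

**Theorem 4.1 (Single-arm gap).** *Let $\kappa_K:=(1-1/K)^K$.*

*(a) For any $\gamma$ and $\mu$, a $K$-piece indexable arm has a random index with $\mathbb E\,\epsilon(\phi,\lambda)\le\kappa_KG(0)$ for all $\lambda\ge0$.*

*(b) For $K\ge2$ and $\eta>0$, there are $\gamma_0<1$ and an arm with $2K+1$ states, $K$-piece indexable at $\gamma=1$, with the following property. For all $\gamma\in[\gamma_0,1]$ and all $\mu$, every random index has $\mathbb E\,\epsilon(\phi,\lambda)\ge\kappa_K-\eta$ at some $\lambda>0$. When $K=2$, every deterministic index has gap at least $1/2-\eta$ at some $\lambda>0$.*

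Since $\kappa_K\to1/e$, neither constant in Lemma 3.2 can be improved. We next show that both constants carry over to the RMAB with its hard budget. Here the fee indices and the functions $G_n$ are computed at $\gamma=1$, and $\bar G:=N^{-1}\sum_nG_n(0)\le1$.

**Theorem 4.2 (RMAB guarantee).** *For every $\tau$ and $\eta>0$, there are $N_0$ and $\gamma_0<1$ with the following property. Take any $N\ge N_0$ possibly different $\tau$-mixing arms, any budget, any initial state, and any $\gamma\in[\gamma_0,1]$. The random-fee rule has loss at most $\bar G/e+\eta$, and the half-fee rule has loss at most $\bar G/2+\eta$.*

*For $\gamma=1$ and every $N\ge2$, the term $\eta$ can be replaced by $O\big(\tau\sqrt{\log(N\tau)/N}\big)$.*

**Theorem 4.3 (RMAB lower bound).** *For every $\eta>0$, there are a mixing arm, $N_0$, and $\gamma_0<1$ with the following property. On $N\ge N_0$ copies of the arm and for $\gamma\in[\gamma_0,1]$, every index rule has a budget $C\le N$ at which its loss is at least $1/e-\eta$ from every initial state.*

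*For deterministic rules, the same holds with $1/2-\eta$ and a five-state arm.*

The proof uses only two properties of the index policy. An arm with a nonpositive index is never activated, and at $C=N$ every arm with a positive index is activated. The bound therefore survives if a central scheduler, knowing the budget, chooses among the requesting arms in any way when $C<N$.

Finally, we ask whether WAC approaches these limits, possibly after reweighting the prices.

**Theorem 4.4 (Integrated objectives).** *Let $\eta\in(0,1)$.*

*(a) Let $w$ be a locally finite Borel measure on $\mathbb R$ with $w([0,\infty))>0$. There are a five-state arm and $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1]$ and all $\mu$, every global minimizer of*
$$g_w(\phi):=\int\epsilon(\phi,\lambda)\,w(d\lambda)$$
*has gap at least $1-\eta$ at some $\lambda\ge0$. On the same arm, another index vector has gap at most $\eta$ at every $\lambda\ge0$.*

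*(b) For the WAC objective (1), one such arm and one $\gamma_0$ work for all sufficiently large $M$. On $N$ copies of this arm with $C=N$, every global minimizer has loss at least $1-\eta$.*

The proofs are in Appendices B–E.

## 5 HARD ARMS

Both constructions offer $K$ modes. Mode $k$ earns a reward $r_k$ per step and needs one activation about every $h_k$ steps. The cost is one minus the reward. Modes with larger $k$ earn more but need far more activations.

### 5.1 The gate arm

The states are gates $s_1,\dots,s_K$ and running states $u_0,\dots,u_K$.

- At $s_k$, activation leads to $u_k$. Passivity leads to $s_{k+1}$, or to $u_0$ if $k=K$.
- At $u_k$, under either action, the arm moves to $s_1$ with probability $1/h_k$ and otherwise stays.
- The reward is $r_k\in[0,1]$ at $u_k$ and zero at the gates. We take $r_0=0$, $h_0=2$, and all $h_k\ge2$.

Every policy is unichain and aperiodic. Its *mode* is the number of its first active gate, or $0$ if there is none. At $\gamma=1$, a policy of mode $0$ has zero benefit, and a policy of mode $k\ge1$ has
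$$b^\pi=\frac{r_kh_k}{h_k+k},\qquad \alpha^\pi=\frac{1+h_k\mathbf 1\{u_k\in\pi\}}{h_k+k}. \tag{3}$$

When the price falls, a larger mode becomes optimal. A threshold policy responds by opening more gates, which can only decrease a nonzero mode. This conflict drives Theorems 4.1(b) and 4.4.

### 5.2 The corridor arm

In an RMAB, a gate arm whose request is refused moves on to a later gate. Congestion can therefore steer it to another mode. The next arm is designed to block this steering.

It has $K-1$ corridors, each with sites $1,\dots,L$. It also has $K$ machines, each with a waiting state $v_k$ and a running state $u_k$.

- At an odd site, activation moves right and passivity moves left. At an even site, activation moves left and passivity moves right.
- Leaving corridor $i$ on the left leads to $v_i$. Leaving it on the right leads to a uniformly random site of corridor $i+1$, or to $v_K$ if $i=K-1$.
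- At $v_k$, activation leads to $u_k$ and passivity stays. At $u_k$, under either action, the arm returns to $v_k$ with probability $1/h_k$ and otherwise stays.
- With probability $\beta$, any transition is replaced by a *restart* at a uniformly random site of corridor $1$.

The reward is $r_k$ at $u_k$ and zero elsewhere. Restarts make the arm $(1/\beta)$-mixing.

To cross a corridor, a policy must be passive at every second site. The arm makes no request at those sites, so no scheduler can move it back across them.

## 6 CONCLUSION

For large mixing RMABs under average cost or discounting close to one, the best worst-case loss of a fixed index rule is $1/e$ per arm with randomization and $1/2$ without. The WAC objective does not attain these values, and no fixed reweighting of prices controls its single-arm gap.

These are worst-case results for known arms. The hard arms mix slowly, and we do not determine the constants at a fixed discount factor or mixing time. Theorem 4.3 uses the unconstrained budget $C=N$ as one of its test budgets, whereas Theorem 4.1(b) uses only positive prices. Indices that change with an arm's history are outside our model.

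## REFERENCES

Anonymous. Swiftly generating Whittle indices in changing environments: An environment parameter-driven actor-critic approach. Submission to ICLR 2027, 2026.

D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3):560–569, 2008.

S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

G. Chen, S. C. Liew, and D. Gündüz. GINO-Q: Learning an asymptotically optimal index policy for restless multi-armed bandits. arXiv:2408.09882, 2024.

A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.

Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.

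K. Nakhleh and I-H. Hou. DeepTOP: Deep threshold-optimal policy for MDPs and RMABs. *NeurIPS*, 2022.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Z. Scully and L. Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 26(4):1947–1995, 2016.

R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3):637–648, 1990.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25(A):287–298, 1988.

X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

## A CONSEQUENCES OF MIXING

**Lemma A.1.** *A $\tau$-mixing arm has the following properties.*

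*(i) For all $\gamma$ and $\mu$, the policy $\emptyset$ is optimal when $\lambda\ge\tau+1$, and $\mathcal S$ is optimal when $\lambda\le-\tau-1$.*

*(ii) Passing from $\gamma=1$ to $\gamma<1$ changes each $j^\pi$ and $\alpha^\pi$ by at most $(1-\gamma)\tau$. It changes $\epsilon(\phi,\lambda)$ by at most $2(1-\gamma)\tau(1+|\lambda|)$.*

*(iii) Compute $j^\pi$ and $G$ at $\gamma=1$. For any nonanticipating actions $A_t$, any $\pi$, and $0\le\lambda\le\tau+1$,*
$$\mathbb E\sum_{t<T}c(S_t,A_t)\le Tj^\pi+\tau+(\tau+1)\,\mathbb E\,\#\{t<T:A_t\ne\mathbf 1_\pi(S_t)\}, \tag{4}$$
$$\mathbb E\sum_{t<T}\big(c(S_t,A_t)+\lambda A_t\big)\ge T\big(j^\emptyset-G(\lambda)\big)-\tau(\tau+2). \tag{5}$$

*Proof.* Write $\operatorname{sp}f=\max f-\min f$. Then $|P_\pi^tf(s)-P_\pi^tf(s')|\le d_\pi(t)\operatorname{sp}f$. Averaging $s'$ over the stationary law and summing with discount weights gives (ii). The same inequality shows that the unnormalized discounted value and the bias of a one-step cost $f$ have span at most $\tau\operatorname{sp}f$.

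Under $\emptyset$ or $\mathcal S$, the price adds only a constant to the one-step cost. In the ranges in (i), changing one action saves at most $1$ immediately and $\tau$ afterwards, but costs $|\lambda|$. These policies thus satisfy the optimality equation.

Let $V$ be the bias of $\pi$. The quantity $c(s,a)+P_aV(s)-V(s)$ equals $j^\pi$ when $a$ agrees with $\pi$, and is at most $j^\pi+1+\tau$ otherwise. Telescoping gives (4).

In a finite unichain MDP, the average-cost optimality equation is solved by the gain and bias of a deterministic stationary policy (Puterman, 1994, Section 8.6). At price $\lambda$, this bias has span at most $\tau(1+\lambda)$. Telescoping the optimality inequality gives (5). □

We repeatedly use the following conversion. If a bounded sequence satisfies $\sum_{t<T}x_t\le aT+B$ for all $T$, its evaluation is at most $a+(1-\gamma)B$. The analogous lower bound also holds. Both follow from
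$$(1-\gamma)\sum_t\gamma^tx_t=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}x_t$$
when $\gamma<1$, and directly when $\gamma=1$.

## B PROOF OF THEOREM 4.1

### B.1 The upper bound

Assume $K\ge2$ and $G(0)>0$, since the other cases are immediate. Define
$$\psi^i(s):=\min\{\phi^i(s),\ell_i\}\,\mathbf 1\{\phi^i(s)>\ell_{i-1}\},\qquad z_i:=G(\ell_{i-1}).$$
On piece $i$, the threshold policy of $\psi^i$ is optimal. At higher prices it is $\emptyset$. At lower nonnegative prices it equals the policy used at $\ell_{i-1}$, so its net benefit is at least $z_i$.

Set $y_{K+1}:=\kappa_KG(0)$. For $i\le K$, set $y_i:=\max\{z_i,y_{K+1}\}$ and $x_i:=1-y_{i+1}/y_i\ge0$. Then $x_iz_i=y_i-y_{i+1}$. Since $y_1=G(0)$, the AM–GM inequality gives
$$\sum_{i=1}^Kx_i\le K\big(1-(y_{K+1}/y_1)^{1/K}\big)=1.$$

Choose $\psi^i$ with probability $x_i$, and the zero vector with the remaining probability. For $\lambda$ in piece $k$, the expected gap is at most
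$$(1-x_k)G(\lambda)-\sum_{i>k}x_iz_i\le z_k-\sum_{i\ge k}x_iz_i=z_k-y_k+y_{K+1}\le\kappa_KG(0).\qquad\square$$

### B.2 The lower bound

Here and in Appendix D, take an integer $L\ge K$ and set
$$q:=1-1/K,\qquad r_k:=q^{K-k},\qquad h_k:=L^{2(K-k+1)}\quad(1\le k\le K). \tag{6}$$
Define a probability vector by $p_k:=q^{k-1}-q^k$ for $k<K$ and $p_K:=q^{K-1}$. This is a discrete equal-revenue distribution. It satisfies
$$r_i\sum_{k\ge i}p_k=q^{K-1}\ \text{ for all }i,\qquad \sum_{k<K}p_kr_k=q^K,\qquad \sum_kp_kr_k=q^K+q^{K-1}. \tag{7}$$

Consider the gate arm at $\gamma=1$. By (3), for $\lambda\ge0$,
$$G(\lambda)=\max_{1\le k\le K}\frac{(r_kh_k-\lambda)^+}{h_k+k}.$$
The index $r_kh_k\mathbf 1_{\{s_k\}}$ attains the $k$th term. The upper envelope of $K$ lines has at most $K$ pieces, so the arm is $K$-piece indexable.

Let $\lambda_k:=h_k/L$. At this price, modes $i>k$ and mode $0$ have nonpositive net benefit. Modes $1\le i\le k$ have net benefit at most $r_i$. Moreover,
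$$G(\lambda_k)\ge r_k-1/L-k/h_k\ge r_k-2/L.$$

Fix $\phi$. Suppose its net benefit is positive at some $\lambda_k$. Let $k_0$ be the smallest such $k$, and let $i\in\{1,\dots,k_0\}$ be its mode there. The prices decrease with $k$, so gate $s_i$ stays active for every $k\ge k_0$. The net benefit at those prices is therefore at most $r_i$.

By (7), the $p$-average net benefit is at most $q^{K-1}$. This also holds if $k_0$ does not exist. Hence every $\phi$ satisfies
$$\sum_kp_k\,\epsilon(\phi,\lambda_k)\ge q^K-2/L.$$
Taking expectations proves the bound for random indices.

For $K=2$, we have $r_1=1/2$ and $r_2=1$. If $\phi(s_1)>\lambda_1$, the gap at $\lambda_2$ is at least $1/2-2/L$. Otherwise, the same bound holds at $\lambda_1$.

Choose $L>4/\eta$. Lemma A.1(ii) extends both bounds to all $\gamma$ close to one. □

## C PROOF OF THEOREM 4.2

### C.1 Serving requests in a fixed order

Suppose arm $n$ requests activation on a fixed set $\pi_n$, and the first $C$ requests in label order are served. Let $b_n$, $\alpha_n$ and $j_n^\emptyset$ be the single-arm quantities at $\gamma=1$.

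Fix $\delta\in(0,1]$ with $\delta N\ge4$. Let $m\le N$ be the largest integer with $\sum_{n\le m}\alpha_n\le C-\delta N$, or $0$ if there is none. By maximality,
$$m<N\quad\Longrightarrow\quad C-\sum_{n\le m}\alpha_n<\delta N+1. \tag{8}$$

**Lemma C.1.** *For every initial state and every $\gamma$,*
$$J\le\frac1N\Big(\sum_nj_n^\emptyset-\sum_{n\le m}b_n\Big)+\Delta,$$
*where*
$$\Delta:=(\tau+1)\Big(2\delta+250\,\tau\delta^{-3}e^{-\delta^2N/8}+26(1-\gamma)\tau\delta^{-2}\Big).$$

*Proof.* Split the first $m$ arms into $I$ consecutive blocks of size $\lfloor\delta N/2\rfloor$, the last possibly smaller. Then $I\le5/\delta$. Set $W:=\lceil4\tau/\delta\rceil\le5\tau/\delta$. Since $d_\pi$ is nonincreasing, $d_\pi(W)\le\delta/4$.

Generate transitions from independent noise variables, one for each arm and time. For each time $u$, start a virtual copy of every arm from its true state. The copy follows $\pi_n$ and uses the same noise. It agrees with the true arm as long as all of that arm's requests are served.

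Let $X_{u,i}$ count the virtual requests from the first $i$ blocks at time $u+W$. Let $a_i$ be the sum of $\alpha_n$ over those blocks. Given the history up to $u$, the variable $X_{u,i}$ is a sum of independent indicators, with mean within $\delta N/4$ of $a_i$. Hoeffding's inequality gives
$$\Pr\big(|X_{u,i}-a_i|>\delta N/2\big)\le2e^{-\delta^2N/8}.$$

Call $t\ge IW$ *good* if none of these events occurs for $i\le I$ and $t-IW\le u\le t-W$. The probability that $t$ is not good is at most
$$2I^2We^{-\delta^2N/8}\le250\,\tau\delta^{-3}e^{-\delta^2N/8}.$$

Suppose $m\ge1$ and $t$ is good. We show by induction on $i$ that all requests from the first $i$ blocks are served throughout $[t-(I-i+1)W,\,t]$.

For $i=1$, the block has at most $\delta N/2\le C$ arms. Assume the claim for $i<I$, and take $t'\in[t-(I-i)W,\,t]$. The first $i$ blocks followed their policies from time $t'-W$. They therefore make $X_{t'-W,i}\le C-\delta N/2$ requests at $t'$. This leaves room for the whole next block and completes the induction.

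At a good time, the first $m$ arms are thus fully served. They use $X_{t-W,I}\ge\sum_{n\le m}\alpha_n-\delta N/2$ activations. By (8), at most $3\delta N/2+1\le2\delta N$ other arms are active. When $m=0$, this last bound follows directly from (8).

Apply (4) with reference policy $\pi_n$ for $n\le m$ and $\emptyset$ for $n>m$. At most $2\delta N$ arms deviate at a good time, and at most $N$ at any other time. The constant term per arm is $\tau+(\tau+1)IW\le26(\tau+1)\tau\delta^{-2}$. The conversion in Appendix A gives the result. □

### C.2 Comparison with the optimum

Fix the fees $z_n$, and order the arms so that $\theta_1\ge\dots\ge\theta_N$, preserving the label order among ties. The fee index policy is then the policy of Lemma C.1.

Set $\lambda:=\theta_{m+1}$ if $m<N$, and $\lambda:=0$ otherwise. Lemmas 3.2 and A.1(i) give $\lambda\le\tau+1$. Summing (5) over the arms and using the budget constraint yields
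$$J^{\rm opt}\ge\frac1N\Big(\sum_n\big(j_n^\emptyset-G_n(\lambda)\big)-\lambda C\Big)-(1-\gamma)\tau(\tau+2).$$

By (8), $\lambda(C-\sum_{n\le m}\alpha_n)\le2(\tau+1)\delta N$. Subtracting from Lemma C.1 therefore gives
$$J-J^{\rm opt}\le2\Delta+\frac1N\Big(\sum_nG_n(\lambda)-\sum_{n\le m}(b_n-\lambda\alpha_n)\Big).$$

Every $n\le m$ has $\theta_n\ge\lambda$, so its net benefit is nonnegative. Every arm with $\theta_n>\lambda$ is among the first $m$ and has net benefit at least $z_n$. With $F_n(\lambda):=z_n\mathbf 1\{\theta_n>\lambda\}$, we obtain
$$J-J^{\rm opt}\le2\Delta+\frac1N\sup_{\lambda\ge0}\sum_n\big(G_n(\lambda)-F_n(\lambda)\big). \tag{9}$$

For the half fee, Lemma 3.2 bounds the last term by $\bar G/2$.

For the random fee, return to the original labels, under which the $F_n$ are independent. Let $\xi_n$ be independent uniform signs. Symmetrization gives
$$\mathbb E\sup_\lambda\Big|\sum_n(F_n-\mathbb EF_n)(\lambda)\Big|\le2\,\mathbb E\sup_\lambda\Big|\sum_n\xi_nF_n(\lambda)\Big|\le4\sqrt N.$$
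For the last step, condition on the fees. The sums are then partial sums of $\xi_nz_n$ in order of decreasing $\theta_n$, with $z_n\le1$, so Doob's $L^2$ inequality applies. By (9) and Lemma 3.2, the loss is at most $\bar G/e+4/\sqrt N+2\Delta$.

To make the error at most $\eta$, first choose $\delta$, and then $N_0$ and $\gamma_0$. For the rate at $\gamma=1$, take $\delta=\sqrt{24\log(N\tau)/N}$. If this exceeds one, the stated bound is trivial. □

## D PROOF OF THEOREM 4.3

Use the parameters (6), with $h_{K+1}:=0$. For the corridor arm, set $\beta:=1/(h_1(KL+1))$. The test budgets are
$$C_k:=\lceil3N/h_k\rceil\quad(k<K),\qquad C_K:=N.$$
Write $J_k$ and $J_k^{\rm opt}$ for the costs at budget $C_k$. Below, $N$ is large and $\gamma$ is close to one, in terms of $K$ and $L$ only.

### D.1 What the optimum earns

On the corridor arm, consider the policy that moves right in the corridors before $k$, moves left in corridor $k$ if $k<K$, and activates $v_k$. It is passive elsewhere.

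After each restart it spends at most $KL$ steps in corridors. It stays at $v_k$ for one step at a time, and enters $v_k$ with frequency at most $\beta+1/h_k$. Its stationary probability of being outside $u_k$ is therefore at most
$$\beta(KL+1)+1/h_k\le2/h_k.$$
Thus $\alpha\le2/h_k$ and $b\ge r_k-2/L^2$. On the gate arm with $K=2$, the policy $\{s_k\}$ satisfies the same bounds by (3). Both arms have $j^\emptyset=1$.

Give every arm this request set. Apply Lemma C.1 with a fixed, sufficiently small $\delta\le1/h_1$. Then $m=N$, and $\Delta\le1/L$ for $N$ large and $\gamma$ close to one. From every initial state,
$$1-J_k^{\rm opt}\ge r_k-2/L. \tag{10}$$

### D.2 What an index policy earns

Fix the index vectors of $N$ corridor arms, and let $\pi_n:=\{s:\phi_n(s)>0\}$. Under $\pi_n$, each corridor site points left or right.

In corridor $i$, let $\mathsf L_i$ be the maximal initial interval of sites pointing left. Let $\mathsf R_i$ be the maximal final interval of sites pointing right. Either may be empty. In the absence of restarts, $\pi_n$ exits left from $\mathsf L_i$, exits right from $\mathsf R_i$, and never exits from any other site.

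Call the largest site of $\mathsf L_i$ and the smallest site of $\mathsf R_i$ *exceptional*.

**Lemma D.1.** *Suppose the arm is never activated outside $\pi_n$. From a nonexceptional site of $\mathsf R_i$, it cannot exit left before a restart. From a nonexceptional site of $\mathsf L_i$, it cannot exit right before a restart.*

*Proof.* If $y\in\mathsf R_i$ is nonexceptional, both $y-1$ and $y$ point right. One of them is even, and an even site that points right lies outside $\pi_n$. The arm is always passive there and moves right, so it cannot cross that site leftwards.

For $y\in\mathsf L_i$, apply the same argument to the odd site among $y$ and $y+1$. □

An *epoch* is the time between consecutive restarts. Each corridor is entered at most once per epoch. We may therefore draw all $K-1$ entry sites at the start of the epoch, independently and uniformly. Give the epoch one of the following labels:

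- $*$, if some entry site is exceptional;
- $i$, if none is exceptional and following $\pi_n$ with these entries, ignoring restarts, reaches machine $i$;
- $\bot$, otherwise.

Let $\chi_n$ have the law of this label. The law does not depend on the budget, and $\Pr(\chi_n=*)\le2K/L$. Restart times are independent of the entry sites. Hence, given that a restart has occurred by time $t$, the current label has this same law.

In an epoch labelled $i$, Lemma D.1 shows that the arm can enter no machine other than $i$, at any budget. In an epoch labelled $\bot$, it enters no machine when $C=N$. Define
$$f_k(i):=r_i\mathbf 1\{i\le k\},\qquad f_k(\bot):=r_k\mathbf 1\{k<K\},\qquad f_k(*):=1.$$
At budget $C_k$, the reward at a time with current label $\chi$ is at most
$$f_k(\chi)+\mathbf 1\{\text{the state is }u_i\text{ for some }i>k\}.$$

Each stay in such a $u_i$ starts at time zero or follows an activation. Its expected length is at most $h_{k+1}$. Over $T$ steps and all arms, these indicators thus sum to at most $h_{k+1}(N+C_kT)$ in expectation. The expected time before an arm's first restart is $1/\beta$. It follows that
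$$
\begin{aligned}
1-J_k&\le\frac1N\sum_n\mathbb Ef_k(\chi_n)+\frac{h_{k+1}C_k}{N}+(1-\gamma)\Big(h_1+\frac1\beta\Big)\\
&\le\frac1N\sum_n\mathbb Ef_k(\chi_n)+\frac2L,
\end{aligned} \tag{11}
$$
where we used $h_{k+1}C_k/N\le3/L^2+h_1/N$.

By (7),
$$\sum_kp_kf_k(i)=q^{K-1},\qquad \sum_kp_kf_k(\bot)=q^K\le q^{K-1}.$$
Hence $\sum_kp_k\mathbb Ef_k(\chi_n)\le q^{K-1}+2K/L$.

Inequalities (10) and (11) give lower bounds on $J_k-J_k^{\rm opt}$ that do not depend on the initial state. By (7), the $p$-average of these bounds is at least
$$q^K-(2K+4)/L.$$
This remains true after averaging over the index vectors. Some budget $C_k$ therefore has at least this loss from every initial state. Taking $K$ large and then $L$ large gives $1/e-\eta$.

### D.3 Deterministic rules

Use the gate arm with $K=2$, so that $r_1=1/2$ and $r_2=1$. All copies receive the same vector $\phi$.

If $\phi(s_1)>0$, every arm follows a policy of mode $1$ at budget $C_2=N$. Thus $1-J_2\le1/2+(1-\gamma)\tau$.

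If $\phi(s_1)\le0$, no arm enters $u_1$ from another state. Counting stays as above gives $1-J_1\le h_2C_1/N+(1-\gamma)h_1\le2/L$.

In either case, (10) gives a loss of at least $1/2-4/L$ for $N$ large and $\gamma$ close to one. Take $L\ge4/\eta$. □

## E PROOF OF THEOREM 4.4

Use the gate arm with $K=2$, $r_2=1$ and $h_2=h$. We first work at $\gamma=1$.

### E.1 Infinite weight on the nonnegative prices

Suppose $w([0,\infty))=\infty$. Set $r_1:=\eta/2$ and fix $h>4/\eta$. Consider the test vector $\phi^\circ:=r_1h_1\mathbf 1_{\{s_1\}}$.

By (3), its gap is zero for $\lambda\ge h$ and at most one on $[0,h]$. For $\lambda<0$ it activates every state. No other policy of mode $1$ does better, and every remaining policy has $b\le1$ and $\alpha\le1-1/(h+2)$. Its gap is then at most $(1-|\lambda|/(h+2))^+$. Therefore
$$g_w(\phi^\circ)\le w([-h-2,h]),$$
and this bound does not depend on $h_1$.

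If $\phi(s_1)\le0$, the net benefit of $\phi$ is nonpositive on $[h,r_1h_1/2]$, whereas $G\ge r_1/4$ there. Choose $h_1$ so large that
$$\frac{r_1}{4}\,w([h,r_1h_1/2])>w([-h-2,h]).$$
Every minimizer then has $\phi(s_1)>0$. Consequently,
$$\epsilon(\phi,0)\ge\frac{h}{h+2}-\frac\eta2>1-\eta.$$

In contrast, $h\mathbf 1_{\{s_2\}}$ has gap at most $r_1=\eta/2$ at every $\lambda\ge0$.

### E.2 Finite weight on the nonnegative prices

Suppose $0<w([0,\infty))<\infty$. Set $r_1:=1-\eta/2$ and $h_1:=h^2$, with $h\ge16/\eta$. The two modes have benefits
$$b_1=\frac{r_1h^2}{h^2+1}<b_2=\frac h{h+2}.$$
Let $\phi^\circ(s_1):=-(h+2)(b_2-b_1)$ and $\phi^\circ(s_2):=h$, with all other entries zero.

For $\lambda<0$, an optimal policy is either $\mathcal S$ or $\mathcal S\setminus\{s_1\}$. Their net benefits are $b_1+|\lambda|$ and $b_2+|\lambda|(1-1/(h+2))$, and $\phi^\circ$ selects the better one.

On $[0,\eta h/8]$, the policy $\{s_2\}$ has net benefit at least $1-\eta/4$, while mode $1$ has at most $1-\eta/2$. Thus $\phi^\circ$ is optimal there too. At larger prices its gap is at most one, so
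$$g_w(\phi^\circ)\le w((\eta h/8,\infty)).$$

If $\phi(s_1)>h$, then $g_w(\phi)\ge(\eta/4)\,w([0,\eta h/8])$. For large $h$, this exceeds the preceding bound. Every minimizer then has $\phi(s_1)\le h$ and nonpositive net benefit at price $h$. For large $h$,
$$\epsilon(\phi,h)\ge\frac{r_1h^2-h}{h^2+1}>1-\eta.$$

The same inequality shows that $r_1h_1\mathbf 1_{\{s_1\}}$ has gap less than $\eta$ on $[0,h]$. Its gap is zero at higher prices.

### E.3 Discounting and the WAC objective

By Lemma A.1(i), the gap of each explicit vector above vanishes outside a compact set of prices that does not depend on $\gamma$ or $\mu$. All lower estimates also use compact sets of prices, on which $w$ is finite. The comparisons have strict margins. Lemma A.1(ii) therefore preserves them for all $\mu$ and all $\gamma$ close to one. This proves (a).

For (b), take the arm and $\gamma_0$ obtained in Appendix E.1 for Lebesgue measure, and let $M>r_1h_1$. Restricting the integral to $[-M,M]$ does not increase the objective of $\phi^\circ$. It also retains the interval $[h,r_1h_1/2]$. Every minimizer thus still has $\phi(s_1)>0$, and hence gap at least $1-\eta$ at price zero from every initial state.

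At $C=N$ the arms are uncoupled and the index policy follows $\pi^\phi_0$. Its loss is the average of these gaps, which is at least $1-\eta$. □
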